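# Constructing multiclass learners from pair-wise classifiers: the optimal error factor is 2 log\* k

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that combine black-box pair-wise classifiers into a classifier for $k$ classes. When each base classifier has error $\bar\epsilon$, Fakcharoenphol and Kijsirikul bound the generalization error of ADAG and Randomized-DDAG by $O(\log k)\bar\epsilon$. In the non-adaptive model that underlies their analysis, we give an algorithm with error at most $(2\log^* k+38)\bar\epsilon$. It needs no error information and evaluates $O(k)$ classifiers in expectation. We also show that, when $2\bar\epsilon\log^*k\le1$, every algorithm has worst-case error at least $(2\log^*k-14)\bar\epsilon$. Both bounds extend to non-uniform errors.

## 1 Introduction

A common way to handle $k$ classes is to train one binary classifier for each pair of them. On a query point, these classifiers produce a tournament on the classes, and a *decoder* must name a winner. Max-Win [3] counts victories. DDAG [4], ADAG [5] and their variants repeatedly compare two candidates and discard the loser. The difficulty is that only the $k-1$ classifiers involving the correct class come with a guarantee. The other outputs are "don't care" values and may be arbitrary.

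Let $e_1\ge\dots\ge e_{k-1}$ be the errors of the classifiers involving the correct class. Fakcharoenphol and Kijsirikul [1, Theorems 3 and 4] bound the errors of ADAG and Randomized-DDAG by
$$\sum_{j=1}^{\lceil\log k\rceil}e_j\qquad\text{and}\qquad\sum_{j=1}^{k-1}\frac{2e_j}{j+1},$$
respectively. Both are $\Theta(\log k)\bar\epsilon$ when all errors equal $\bar\epsilon$. The analysis treats the don't-care outputs as fixed in advance, as their later manuscript [2] makes explicit. We adopt the same model.

In this paper, we lower the factor $\log k$ to the iterated logarithm. Our main result, Theorem 2, is a decoder with error at most
$$2\,(e_1+e_2+e_4+e_{16}+e_{65536}+\cdots)+38e_1 .$$
Theorem 1 shows that this is optimal for every error sequence, up to the coefficient of the last term. In particular, the best factor for uniform errors is $2\log^*k\pm O(1)$.

The model is defined in Section 2. Sections 3 and 4 contain the lowerbound and the upperbound. Section 5 compares our decoder with elimination algorithms and examines the assumptions. Section 6 lists open problems.

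### 1.1 Related work

Phetkaew, Kijsirikul, and Rivepiboon [6] and Songsiri, Phetkaew, and Kijsirikul [7] use error estimates to decide which classifiers to consult. The manuscript [2] studies the value of such estimates through a class-pairing game. For uniform errors, both of its bounds equal $\bar\epsilon\log k$. We know of no earlier sub-logarithmic bound for decoding fixed pair-wise classifiers.

Constant factors are known when the reduction may pose other binary problems. Output codes [8] use classifiers that separate large groups of classes. The error-correcting tournaments of Beygelzimer, Langford, and Ravikumar [9] have constant regret ratio, with binary regret measured on filtered problems that the reduction creates. These results do not bound the error in terms of the pair-wise errors above.

Adler, Gemmell, Harchol-Balter, Karp, and Kenyon [10] design playoffs in which the games not involving the best player may be adversarial. Their games can be replayed with fresh randomness. Here a classifier always repeats its answer, and different classifiers may err together.

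The closest algorithmic idea is due to Afshani et al. [11]. They find the minimum of a totally ordered set while comparing it only $O(1)$ times in expectation, by filtering the input against the second-best element of a random sample. We also filter against non-winners of a sample, but without transitivity a single pivot is not enough. Our Lemma 1 combines the greedy construction of dominating sets in tournaments (see [13]) with multiplicative weights [12]. Lemma 2 is a sample-compression argument in the style of [14].

## 2 The black-box model

Let $(x,y)$ be a random query point and its class, with $y\in[k]$. The classifier $h_{ij}=h_{ji}$ takes values in $\{i,j\}$. We call its evaluation a *game*, and say that $i$ *beats* $j$ if $h_{ij}(x)=i$. This defines a tournament $T$ on $[k]$.

A decoder is a randomized algorithm that reads games of $T$ and outputs a class. Its coins are independent of $(x,y)$. We write $\delta_i$ for its error probability given $y=i$. As in [1], the generalization error is $\max_i\delta_i$.

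Given $y=i$, let $S$ be the tournament $T$ with $i$ removed. Thus $S$ records the don't-care outputs. We assume that the error bounds $\epsilon_{ij}$ hold whatever these outputs are:
$$\Pr[\,j\text{ beats }i\mid y=i,\ S\,]\le\epsilon_{ij}\qquad\text{for all }j\ne i. \tag{H}$$
The tournament $S$ is unrestricted, and the $k-1$ error events may be correlated in any way.

Hypothesis (H) expresses the non-adaptive adversary of [2]. It is not stated in [1], but the proof of Theorem 4 there charges $\epsilon_{ij}$ for a game after conditioning on the sequence of opponents, which depends on $S$. Section 5.3 shows that some such hypothesis is needed even for the $O(\log k)$ bounds.

The *profile* $e=(e_1,\dots,e_{k-1})$ of class $i$ lists the numbers $\epsilon_{ij}$, $j\ne i$, in non-increasing order. We set $e_j=0$ for $j\ge k$. Logarithms written $\log$ are to base 2. Let $\tau_0=1$ and $\tau_{s+1}=2^{\tau_s}$, so that $\log^*k$ is the number of $s\ge 0$ with $\tau_s<k$. Define
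$$\Phi(e)=\sum_{s\ge0}e_{\tau_s}=e_1+e_2+e_4+e_{16}+\cdots .$$
In the *uniform case* all $\epsilon_{ij}$ equal $\bar\epsilon$, and $\Phi(e)=\bar\epsilon\log^*k$.

Every joint distribution of $(T,y)$ arises from a classification problem, since we may take the query points to be tournaments. We describe hard problems in this way.

## 3 The lowerbound

We divide the classes into levels whose sizes grow like a tower. Each level is so large that many of its members beat all the lower levels by luck. If the correct class plays fair games against one level, it cannot be told from these lucky members. The disguise uses error probability $1/2$ against that level and very little elsewhere. Hence each level can contribute about $2\bar\epsilon$ to the error.

**Theorem 1.**

(a) *For every profile $e$ and every decoder, there is a problem satisfying (H) in which some class $i$ has profile $e$ and*
$$\delta_i\ge\min\{1,2\Phi(e)\}-14e_1 .$$

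(b) *In the uniform case, there is a single problem satisfying (H), with equally likely classes, on which every decoder errs with probability at least $\min\{1,2\bar\epsilon\log^*k\}-14\bar\epsilon$.*

*Proof.* We may assume $2\Phi(e)\le1$. Otherwise we apply the construction to $e/(2\Phi(e))$, since (H) remains true when the bounds are increased.

*Level sizes.* For $s\ge1$ define real numbers
$$N_0=0,\qquad n_s=2^s\exp(4^sN_{s-1}),\qquad N_s=N_{s-1}+n_s,\qquad K_s=4^{s+2}N_s .$$
We have $K_1=128\le\tau_4$. For $s\ge2$, the bounds $N_s\le2n_s$ and $K_{s-1}/2\ge4^{s+1}\ge3s+5$ give
$$K_s\le2^{3s+5}\exp(K_{s-1}/4)\le2^{K_{s-1}}.$$
By induction,
$$4^{s+2}N_s\le\tau_{s+3}. \tag{1}$$
For $s\ge 1$ let $\pi_s=2\max\{0,\ e_{\tau_{s+3}}-2^{-s}e_1\}$, and let $\Lambda=\{s:\pi_s>0\}$. Then $\sum_s\pi_s\le1$. Every $s\in\Lambda$ has $\tau_{s+3}<k$, so (1) gives $\sum_{s\in\Lambda}n_s<k$.

*A reference distribution.* Define a distribution $Q$ on levels and tournaments as follows. Each class independently gets level $s\in\Lambda$ with probability $n_s/k$, and level $\infty$ otherwise. Given the levels, the games are independent. A game within a level is fair. A class of level $u$ beats a class of lower level with probability $4^{-u}$, where $4^{-\infty}=0$.

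For $s\in\Lambda$, let $P_{i,s}$ be the same experiment, except that $i$ is assigned level $s$ and is made to beat every class of lower level. Let $Z_s$ be the number of classes of level less than $s$. Comparing the probabilities of individual outcomes gives
$$P_{i,s}\le\frac{k}{n_s}\,4^{sZ_s}\,Q .$$
Let $p_T(i)$ be the probability that a given decoder outputs $i$ on $T$. Under $Q$, the variable $Z_s$ is binomial with mean at most $N_{s-1}$. Since $\sum_ip_T(i)=1$,
$$\frac1k\sum_i\mathbf E_{P_{i,s}}[p_T(i)]\le\frac{\mathbf E_Q[4^{sZ_s}]}{n_s}\le\frac{\exp(4^sN_{s-1})}{n_s}=2^{-s}. \tag{2}$$

*The problem.* Choose the correct class $i$ uniformly. Draw the levels of the other classes, and the tournament $S$ on them, as in $Q$. Call $u\in\Lambda$ *crowded* if more than $\tau_{u+3}$ of these classes have level at most $u$. By (1) and Markov's inequality, this has probability at most $4^{-u-2}$.

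Independently, draw $\sigma$ equal to $s\in\Lambda$ with probability $\pi_s$, and equal to $0$ otherwise. If $\sigma=0$, class $i$ wins all its games. If $\sigma=s$, draw its games as in $P_{i,s}$, and then award to $i$ every game against a class on a crowded level.

*The binary errors.* Condition on $i$, the levels of the other classes, and $S$. A class on level $\infty$ or on a crowded level never beats $i$. A class $j$ on an uncrowded level $u\in\Lambda$ beats $i$ with probability
$$\frac{\pi_u}{2}+4^{-u}\sum_{s<u}\pi_s\le e_{\tau_{u+3}}-2^{-u}e_1+2(u-1)4^{-u}e_1\le e_{\tau_{u+3}} .$$
List the classes other than $i$ by non-decreasing level, breaking ties by index, and let $\mathrm{pos}(j)$ be the position of $j$. A class on an uncrowded level $u$ has position at most $\tau_{u+3}$. Therefore every $j$ beats $i$ with conditional probability at most $e_{\mathrm{pos}(j)}$.

*The multiclass error.* Given $\sigma=s$, the awarding step changes a game only if some level $u\ge s$ is crowded. This has probability at most $\sum_{u\ge s}4^{-u-2}\le2^{-s}$. By (2), the decoder is therefore correct with probability at most $2^{1-s}$, given $\sigma=s$. Its error is at least
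$$\sum_{s\ge1}\pi_s(1-2^{1-s})\ \ge\ \Big(2\sum_{s\ge1}e_{\tau_{s+3}}-2e_1\Big)-4e_1\ \ge\ 2\Phi(e)-14e_1 .$$

In the uniform case the problem satisfies (H), which proves (b). For (a), fix $i$ and the levels of the other classes so that the conditional error is at least the average. Use this conditional distribution for class $i$, with $\epsilon_{ij}=e_{\mathrm{pos}(j)}$. On points of any other class, let the correct class win all its games. ∎

## 4 The upperbound

Our decoder, *Panel-Filter*, works in rounds. A typical round reduces $n$ candidates to polylogarithmically many, by testing them against a small panel and discarding those that lose nearly half of their games or more. By Markov's inequality, this endangers the correct class only about as much as two games do.

The panel must not depend on the errors, for otherwise (H) would say nothing about later rounds. We therefore choose it from the *losers* of a small random pool.

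**Theorem 2.** *Assume (H). On a query point from a class $i$ with profile $e$, Panel-Filter errs with probability*
$$\delta_i\le2\Phi(e)+38e_1 .$$
*In the uniform case, its generalization error is at most $(2\log^*k+38)\bar\epsilon$. The algorithm does not use the values $\epsilon_{ij}$. On every query point it runs in polynomial time and evaluates $O(k)$ classifiers in expectation.*

### 4.1 Choosing a panel

**Lemma 1.** *Consider a tournament on a set $U$. Let $0<\gamma<1/2$, and let $t\le|U|$ be a positive integer with $2\gamma^2t\ge\ln|U|$. One can find, deterministically and in polynomial time, a set $J\subseteq U$ of size $t$ such that every class in $U\setminus J$ loses to at least $(1/2-\gamma)t$ members of $J$.*

*Proof.* Let $\beta=\exp(-4\gamma)$. We build $J$ one class at a time. Give each $v\in U\setminus J$ the weight $w(v)=\beta^{L(v)}$, where $L(v)$ counts its losses against the current $J$. Let $W$ be the total weight. For $z\in U\setminus J$, let $g(z)$ be $w(z)$ plus the weight of the classes in $U\setminus J$ that $z$ beats. Each pair has exactly one winner, so
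$$\sum_zw(z)g(z)\ge W^2/2 .$$
Hence some $z$ has $g(z)\ge W/2$. Adding it to $J$ lowers $W$ by at least $(1-\beta)W/2$. Since
$$\frac{1+\beta}{2}=\exp(-2\gamma)\cosh(2\gamma)\le\exp(-2\gamma+2\gamma^2),$$
after $t$ steps we have
$$W\le|U|\exp(-2\gamma t+2\gamma^2t)\le\exp(-2\gamma t+4\gamma^2t)=\beta^{(1/2-\gamma)t}.$$
Each remaining weight is at most $W$, which gives the claim. ∎

### 4.2 The algorithm

A *knockout* on $n$ classes is a balanced single-elimination tournament, with the bracket fixed by the class indices. Each class plays at most $\lceil\log n\rceil$ games in it.

A round starts with a candidate set $V$ of size $n>2^{32}$. Put $\ell=\lceil\log n\rceil$ and use the following parameters.

| | $d$ | $t$ | $\gamma$ |
|---|---|---|---|
| first round | $\sqrt n$ | $32\ell$ | $1/8$ |
| later rounds | $\ell^2$ | $\ell^3$ | $1/\ell$ |

Let $a=\lceil n/d\rceil+1$. Since $\ell\ge33$, we have $\ell^6\le2^{\ell-2}<n/2$. In both rows it follows that
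$$t\le a-1,\qquad a/n\le2/\ell^2,\qquad2\gamma^2t\ge\ln n. \tag{3}$$

The round has four steps.

1. Choose a uniformly random *pool* $A\subseteq V$ of size $a$. Run a knockout on $A$, and let $c$ be its winner.
2. Evaluate all games within $A\setminus\{c\}$. Apply Lemma 1 to this set to obtain a *panel* $J$ of size $t$.
3. Test each $v\in V\setminus A$ against $J$.
   - In a later round, $v$ plays the whole panel. It fails if it loses at least $(1/2-\gamma)t$ games.
   - In the first round, the panel is put in uniformly random order, and $v$ plays its members in that order. It fails, and stops, as soon as it has lost at least $u/4$ of its first $u$ games for some $u\ge1$.
4. Replace $V$ by $c$ together with the classes of $V\setminus A$ that did not fail.

The round *overflows* if the new set has more than $dt\ell$ classes. For later rounds this threshold is $\ell^6$.

Panel-Filter starts with $V=[k]$. It performs rounds until $|V|\le2^{32}$ or a round overflows. It then outputs the winner of a *closing knockout* on $V$. The special first round serves only to keep the number of evaluations linear.

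For any $J\subseteq V$ of size $t$, let $R(J)$ be the set of classes in $V\setminus J$ that lose to fewer than $(1/2-\gamma)t$ members of $J$.

**Lemma 2.** *For any fixed tournament on $V$, with probability at least $1-1/n$ the panel satisfies $|R(J)|\le dt\ell-1$. In that event the round does not overflow.*

*Proof.* Let $M=d(t+2)\ln n$, and note that $M\le0.7\,d(t+2)\ell\le dt\ell-1$. Fix a set $R\subseteq V$ with $|R|\ge M$, and draw $A$ one class at a time. If $|A\cap R|\le1$, then some $a-1$ of the $a$ draws all avoid $R$. Hence
$$\Pr[\,|A\cap R|\le1\,]\le a(1-|R|/n)^{a-1}\le n\exp(-M/d)=n^{-t-1}.$$
There are at most $n^t$ sets $J'\subseteq V$ of size $t$. So with probability at least $1-1/n$, each $J'$ with $|R(J')|\ge M$ has $|A\cap R(J')|\ge2$.

The actual panel has $A\cap R(J)\subseteq\{c\}$ by Lemma 1, so in this event $|R(J)|<M$. Under either test, a class that passes lies in $R(J)$. The new candidate set therefore has at most $|R(J)|+1$ classes. ∎

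### 4.3 The generalization error

Condition throughout on $y=i$ and on $S$. Let $B$ be the random set of classes that beat $i$. Let $T^*$ be the tournament that extends $S$ by letting $i$ win all its games. The *clean run* is the run on $T^*$, using the same coins as the actual run on $T$. Class $i$ is never discarded in the clean run.

We say that a *slip* occurs at a step of the clean run in either of two cases:

- the step is a knockout, and $i$ meets a member of $B$ in it;
- the step is a test of $i$, and $i$ would fail it if it lost exactly to the members of $B\cap J$.

**Lemma 3.** *If there is no slip, the actual run outputs $i$.*

*Proof.* Suppose that the two runs begin a round with the same set $V$. They then choose the same pool.

If $i\in A$, every game of the clean knockout has the same result in $T$, so $c=i$ in both runs. Steps 2 and 3 use no game involving $i$, so they also agree.

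If $i\notin A$, the knockout, the panel, and the tests of the other classes use no game involving $i$. Class $i$ passes its test in both runs.

By induction, the two runs have the same candidate sets throughout. As there is no slip in the closing knockout, $i$ wins it. ∎

The clean run is determined by $S$ and the coins, so it is independent of $B$. If $F\subseteq[k]\setminus\{i\}$ is determined by the clean run, (H) therefore gives
$$\mathbf E\big[\,|B\cap F|\ \big|\ \text{coins}\,\big]\le e_1+\dots+e_{|F|}. \tag{4}$$

We *charge* to a round the slips within it. If it overflows, we also charge to it the slips in the closing knockout.

**Lemma 4.** *Given the coins of all earlier rounds, the probability that a slip is charged to a round is at most $4e_1+3e_1/\ell$ for the first round, and at most $2e_\ell+9e_1/\ell$ for a later round.*

*Proof.* Class $i$ is in the pool with probability $a/n$, and then has at most $\ell$ opponents there. By (3) and (4), this contributes at most $2e_1/\ell$. By Lemma 2 applied to $T^*$, the round overflows with probability at most $1/n$. So the closing knockout contributes at most $\ell e_1/n\le e_1/\ell$. It remains to bound the contribution of the test.

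In a later round, let $\mu=(e_1+\dots+e_t)/t$. Then $\mu\le e_1$. Separating the first $\ell$ terms also gives $\mu\le e_\ell+e_1/\ell^2$. By (4) and Markov's inequality, the test slips with probability at most
$$\frac{\mu}{1/2-1/\ell}\le\Big(2+\frac5\ell\Big)\mu\le2e_\ell+\frac{6e_1}{\ell}.$$

In the first round, fix the pool and $B$. Let $L_u$ count the members of $B$ among the first $u$ classes of the panel. As the order is uniformly random, the sequence
$$\frac{L_t}{t},\ \frac{L_{t-1}}{t-1},\ \dots,\ \frac{L_1}{1}$$
is a non-negative martingale. Doob's maximal inequality gives
$$\Pr\big[\max_uL_u/u\ge1/4\big]\le4|B\cap J|/t .$$
By (4), the expectation of the right side is at most $4e_1$. ∎

*Proof of the error bound in Theorem 2.* Consider any outcome of the clean run. Let $\ell_0,\ell_1,\dots$ be the values of $\ell$ in its later rounds, listed from the last round backwards. A round that is followed by another did not overflow, so
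$$\ell_{s+1}^{\,6}>2^{\ell_s-1}.$$
Starting from $\ell_0\ge33$, this gives $\ell_1\ge41$, $\ell_2\ge102$ and $\ell_3\ge2^{16}$, whenever these terms exist. Thus $\ell_s\ge12\tau_s$ for $s\le3$. The inequality extends to all $s$ by induction, because for $s\ge3$
$$\ell_{s+1}>2^{2\tau_s-1}=\tau_{s+1}^2/2\ge12\tau_{s+1}.$$
Since $\sum_s1/\tau_s\le2$, every outcome satisfies
$$\sum_s\Big(2e_{\ell_s}+\frac{9e_1}{\ell_s}\Big)\le2\Phi(e)+\frac32e_1. \tag{5}$$

Whether a round takes place, and its value of $\ell$, are determined by the earlier coins. We may therefore sum Lemma 4 over the rounds and take expectations. The later rounds contribute at most the right side of (5), and the first round contributes at most $4.1e_1$.

The only uncharged slips are those in a closing knockout reached without overflow. There $i$ has at most 32 opponents, so (4) bounds their probability by $32e_1$. The total is at most $2\Phi(e)+38e_1$. Lemma 3 and averaging over $S$ complete the proof. ∎

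**Comparison to previous bounds.** Let $\Delta=\sum_j2e_j/(j+1)$ be the bound for Randomized-DDAG in [1]. For $r\ge1$ we have
$$e_{2^r}\le\sum_{2^{r-1}<j\le2^r}\frac{2e_j}{j},$$
and hence $e_1\le\Phi(e)\le2\Delta$. So our bound is $O(\Delta)$ for every profile. For uniform errors it is smaller than the bounds of [1, 2] by a factor of order $\log k/\log^*k$.

### 4.4 The number of evaluations

We now finish the proof of Theorem 2. Each round takes polynomial time, and each later round either halves $V$ or is the last. To count evaluations, fix any tournament, and store the result of each game once it has been evaluated.

The first pool contains $O(k)$ pairs. A tested class outside $R(J)$ loses to at least $3/8$ of the panel. Hoeffding's inequality for sampling without replacement [15] states that the mean of $u$ draws from a $0/1$ population falls at least $\eta$ below the population mean with probability at most $\exp(-2\eta^2u)$. Taking $\eta=1/8$, such a class plays at most $\sum_{u\ge0}\exp(-u/32)\le33$ games in expectation. By Lemma 2, the classes in $R(J)$ together play $O(\sqrt k\log^3k)$ games in expectation.

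If there is a second round, it starts with $n=O(\sqrt k\log^2k)$ classes. Its pool has size $O(n/\log^2n)=O(\sqrt k)$, so it contains $O(k)$ pairs. Its tests use $O(\sqrt k\log^5k)$ games.

If there is a third round, it starts with $O(\log^6k)$ classes, so all remaining rounds use $O(\log^{12}k)$ distinct classifiers. The closing knockout uses fewer than $k$. The expected total is $O(k)$. ∎

## 5 The gaps

### 5.1 Elimination algorithms

An *elimination algorithm* repeatedly compares two remaining classes and discards the loser. This family includes DDAG, ADAG, Randomized-DDAG, Reordering-ADAG, and all strategies in the games of [2]. A standard counting argument shows that no member of it removes the factor $\log k$.

**Proposition 1.** *Let $\bar\epsilon\le1/2$. Suppose that the correct class is uniform, that $S$ is a uniformly random tournament, and that the correct class loses each game independently with probability $\bar\epsilon$. Every elimination algorithm errs with probability at least*
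$$1-(1-\bar\epsilon)^{\log k}\ge\tfrac12\min\{1,\bar\epsilon\log k\}.$$

*Proof.* Fix the coins. The algorithm is then a binary decision tree with $2^{k-1}$ leaves. Let $g(z)$ be the number of games played by the winner at leaf $z$. The probability of reaching $z$ with a correct answer is
$$k^{-1}\,2^{-(k-1-g(z))}(1-\bar\epsilon)^{g(z)} .$$
So the success probability is $k^{-1}\mathbf E[2^{\alpha g(z)}]$, where $z$ is a uniform leaf and $\alpha=1+\log(1-\bar\epsilon)\in[0,1]$.

The same tree always succeeds when $\bar\epsilon=0$, so $\mathbf E[2^{g(z)}]=k$. By Jensen's inequality, the success probability is at most $k^{\alpha-1}=(1-\bar\epsilon)^{\log k}$. ∎

### 5.2 Independent errors

The factor $\log^*k$ comes entirely from correlation among the errors. In particular, Panel-Filter has error $O(\bar\epsilon)$ on the problem of Proposition 1.

**Proposition 2.** *Suppose that (H) holds and that, given $y=i$ and $S$, the events "$j$ beats $i$" are pairwise independent. Then Panel-Filter has $\delta_i\le38e_1$.*

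*Proof.* We may assume $e_1\le1/8$. In a later round of the clean run, given the coins, $|B\cap J|$ has mean at most $t/8$ and variance at most $te_1$. The test slips only if $|B\cap J|\ge3t/8$. By Chebyshev's inequality, this has probability at most $16e_1/t\le e_1/\ell$. The term $2e_\ell$ thus disappears from Lemma 4, and $2\Phi(e)$ disappears from (5). ∎

### 5.3 Without hypothesis (H)

If only the unconditional errors are bounded, no decoder improves on the bound $(k-1)\bar\epsilon$ proved for Max-Win in [1, Theorem 1].

**Proposition 3.** *Let $p=(k-1)\bar\epsilon\le1/2$. There is a problem in which each $h_{ij}$ has error $\bar\epsilon$ on each of its two classes, and every decoder errs with probability at least $p$.*

*Proof.* Let $x$ be a uniformly random ranking of the classes, and let the higher-ranked class win each game. Let $y$ be the second class in the ranking with probability $p$, and the first otherwise. Given $y=i$, the classifier $h_{ij}$ errs exactly when $j$ is first and $i$ is second. This has probability $p/(k-1)=\bar\epsilon$. Given $x$, no answer is correct with probability above $1-p$. ∎

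## 6 Discussions and open problems

Under (H), the best worst-case error of a decoder for a profile $e$ is $\min\{1,2\Phi(e)\}\pm O(e_1)$. In the uniform case, even full knowledge of the distribution lowers the worst-case error by at most $52\bar\epsilon$ compared with Panel-Filter. Several questions remain.

1. Our improvement is asymptotic. We have not optimized the constants, and $2\log^*k+38$ falls below $\log k$ only when $k>2^{48}$. It would be useful to tune the method for moderate $k$.
2. Returning the most likely output of Panel-Filter gives a deterministic decoder. Its error is at most twice as large, since a class that is not returned has output probability at most $1/2$. We do not know whether an efficient deterministic decoder attains $O(\log^*k)\bar\epsilon$.
3. Theorem 1(a) lets the decoder know the profile, but not which classifier has which error. For non-uniform profiles, can knowledge of the whole matrix $(\epsilon_{ij})$ reduce the worst-case error by more than a constant factor?
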